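# A Log-Sobolev Barrier for Continuous Semi-Implicit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous semi-implicit models (CoSIM) train the generator at noise variance $u$ by matching scores at lower noise levels. Their convergence guarantee assumes a logarithmic Sobolev inequality (LSI) for the noised data. Since the model produces only Gaussian mixtures, a much weaker condition might be expected to suffice. We show that it does not, for guarantees that hold uniformly over generators.

Let $p$ be any target with a finite second moment, and let $p_v=p*\mathcal N(0,vI)$. Let $\Lambda$ be the best constant with which the exact CoSIM loss, weighted uniformly in the noise variance, bounds the KL error. We prove
$$\Lambda\ \ge\ \Big(\frac1u-\frac1v\Big)\big(C_{\rm LS}(p_v)-v\big)\qquad\text{for every }v>u .$$
This is a dimension-free converse to the strong data processing inequality under the heat flow, and it needs no log-concavity. Without early stopping, it is asymptotically attained for every pair $u<v$. We also prove that, for almost every early stopping level, vanishing Fisher divergence forces vanishing Wasserstein error if and only if the LSI holds at that level. Multistep samplers inherit the lower bounds from their last noise level. For data in $[-1,1]^d$ and early stopping variance at most $u/2$, the worst value of $\Lambda$ is $e^{d/(2u)}$ up to a polynomial in $d/u$.

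## 1 Introduction

Score-based distillation fits a generator by comparing the scores of its noised samples with those of the noised data (Zhou et al., 2024). Yu et al. (2025) extend this approach to multistep generation with CoSIM, where the generator at time $t$ is trained at the times $s<t$. Their analysis first bounds a Fisher divergence and then converts it into a Wasserstein error. The conversion assumes an LSI at the early stopping time. For data in $[-1,1]^d$ it costs a factor exponential in $8d/\delta$, where $\delta$ is the early stopping variance.

Score matching is known to be insensitive to the weights of separated modes (Wenliang & Kanagawa, 2020), so some assumption is needed. Such examples do not identify the right assumption for a given target. An LSI tests all distributions, whereas only those in the model family matter, and the resulting restricted constant can be much smaller (Koehler et al., 2023). CoSIM has two features that could help. Its marginals are Gaussian mixtures with a prescribed variance, and one mixing distribution must fit a whole interval of noise levels.

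The closest earlier work that we know is that of Klartag & Ordentlich (2024). They show that an LSI implies strict contraction of KL divergence under Gaussian noise. Their converse requires a log-concave target and, in the KL case, a regularity conjecture. Log-concavity excludes the multimodal targets of interest in distillation. Dupuis et al. (2026) use LSIs as sufficient conditions for improved diffusion model bounds. Analyses of multistep sampling (Lyu et al., 2024; Chen et al., 2025; Spagnoletti et al., 2026) study how errors in consistency maps propagate, which is a separate issue from what a Fisher loss certifies.

In this paper, we prove a converse for every target with a finite second moment. The main step turns a distribution that witnesses a large log-Sobolev constant into a generator whose loss is small over the entire training interval. This places the best KL constant between the log-Sobolev constants just above and just below the generator's own noise level. The assumption of Yu et al. can therefore be moved up to nearly that level for KL guarantees, but it cannot be removed. For total variation, the Poincaré inequality plays the same role.

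## 2 Background

### 2.1 Diffusion Models and the CoSIM Loss

Dividing the forward process $x_t=a(t)x_0+\sigma(t)\epsilon$ by $a(t)$ gives additive noise of variance $\sigma(t)^2/a(t)^2$. We index time by this variance. Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with a finite second moment, and fix a target $p\in\mathcal P_2$. Write
$$\gamma_{x,r}=\mathcal N(x,rI),\qquad q_r=q*\gamma_{0,r},\qquad q_0=q,\qquad P_rf(x)=\int f\,d\gamma_{x,r}.$$

A generator at level $u$ is a Borel map $G\in L^2(p_u)$. Its output law is $q=G_\sharp p_u$, and its semi-implicit marginals are $q_r$ for $r<u$. Since $p_u$ has a density, every $q\in\mathcal P_2$ is the output law of some generator.

Let $\mathrm{FI}(\rho\|\nu)=\mathbb E_\rho|\nabla\log(\rho/\nu)|^2$. With an exact teacher and an optimal auxiliary network, the two-stage objective of Yu et al. (2025, Theorem 3.1) is a constant multiple of this divergence. For an early stopping level $\delta\in[0,u)$, we study
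$$\mathcal L(q;\delta,u)=\frac12\int_\delta^u\mathrm{FI}(q_r\|p_r)\,dr .$$
Other time schedules insert a weight into the integral. Our lower bounds extend to weights bounded above, and our upper bounds to weights bounded below, with the corresponding factors.

### 2.2 Functional Inequalities

Let $\nu$ be a probability measure with a density. Its log-Sobolev and Poincaré constants are the least values in $[0,\infty]$ such that
$$\mathrm{Ent}_\nu(f^2)\le 2C_{\rm LS}(\nu)\,\mathbb E_\nu|\nabla f|^2,\qquad \mathrm{Var}_\nu(f)\le C_{\rm P}(\nu)\,\mathbb E_\nu|\nabla f|^2$$
for all bounded Lipschitz $f$. By truncation, both inequalities extend to smooth $f$ with $f,|\nabla f|\in L^2(\nu)$. We call a probability measure $\rho=f^2\nu$ *regular* if $f$ is bounded and Lipschitz. In that case $\mathrm{FI}(\rho\|\nu)=4\mathbb E_\nu|\nabla f|^2$.

We use the following standard facts (Bakry et al., 2014). Both constants equal $r$ for $\gamma_{x,r}$, and both are subadditive under convolution. The LSI and the theorem of Otto & Villani (2000) give
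$$W_2^2(\rho,\nu)\le 2C_{\rm LS}(\nu)\,\mathrm{KL}(\rho\|\nu)\le C_{\rm LS}(\nu)^2\,\mathrm{FI}(\rho\|\nu).\tag{1}$$
Rothaus' lemma states that $\mathrm{Ent}_\nu(f^2)\le\mathrm{Ent}_\nu((f-\mathbb E_\nu f)^2)+2\mathrm{Var}_\nu(f)$.

For $p,q\in\mathcal P_2$ and $0\le\delta<u$, convexity of KL along an optimal coupling gives
$$\mathrm{KL}(q_u\|p_u)\le \frac{W_2^2(q_\delta,p_\delta)}{2(u-\delta)}<\infty.\tag{2}$$
Under the same conditions, the relative de Bruijn identity (Verdú, 2010) reads
$$\mathrm{KL}(q_\delta\|p_\delta)=\mathrm{KL}(q_u\|p_u)+\mathcal L(q;\delta,u).\tag{3}$$

## 3 What the CoSIM Loss Certifies

### 3.1 Imitating a Test Distribution

A large value of $C_{\rm LS}(p_v)$ is witnessed by a distribution $\rho$ whose Fisher divergence is small compared with its KL divergence. In general, $\rho$ is not a semi-implicit marginal. To obtain a generator, we draw a sample from $\rho$ and denoise it with the exact posterior of the data. The resulting law is a bounded reweighting of $p$.

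**Theorem 3.1 (Imitation).** *Let $0<u<v$, let $\rho=Fp_v$ be regular, and put $\mathcal I=\mathrm{FI}(\rho\|p_v)$. Then $q=(P_vF)\,p$ belongs to $\mathcal P_2$ and satisfies*
$$\mathcal L(q;0,u)\le\frac{uv}{2(v-u)}\,\mathcal I,\tag{4}$$
$$\mathrm{KL}(q\|p)\ge\mathrm{KL}(\rho\|p_v)-\frac v2\,\mathcal I,\qquad \mathrm{KL}(\rho\|q_v)\le\frac v2\,\mathcal I.\tag{5}$$

The bounds in (5) come from the usual entropy decomposition for mixtures, as in Chen et al. (2021). The new estimate is (4), which controls an integral over noise levels by one Fisher divergence. Its proof adapts the transport argument behind the HWI inequality of Otto & Villani (2000). The curvature is supplied by the semiconvexity of $\log P_{v-u}F$, a property also exploited by Eldan & Lee (2018), so none is required of the target. The proof is in Appendix A.1.

### 3.2 The Optimal Error Constant

Define
$$\Lambda(\delta,u)=\inf\big\{A\ge1:\ \mathrm{KL}(q_\delta\|p_\delta)\le A\,\mathcal L(q;\delta,u)\ \text{ for all }q\in\mathcal P_2\big\}.$$

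**Theorem 3.2 (Two-sided bound).** *For every $p\in\mathcal P_2$ and all $0\le\delta\le w<u<v$ with $w>0$,*
$$\Big(\frac1u-\frac1v\Big)\big(C_{\rm LS}(p_v)-v\big)\ \le\ \Lambda(\delta,u)\ \le\ 1+\frac{C_{\rm LS}(p_w)}{u-w}.\tag{6}$$

The upper bound is the known contraction estimate of Klartag & Ordentlich (2024, Theorem 1.6), applied to $p_w$. Our contribution is the lower bound. Section 4.1 shows that neither side can be improved by a constant factor in general. The proof is in Appendix A.2.

**Strong data processing.** Let $\eta$ be the supremum of $\mathrm{KL}(q_u\|p_u)/\mathrm{KL}(q\|p)$ over $q$ with $0<\mathrm{KL}(q\|p)<\infty$. By (3), $\Lambda(0,u)\le1/(1-\eta)$. Hence
$$C_{\rm LS}(p_v)\le v+\frac{uv}{(v-u)(1-\eta)}\qquad(v>u).\tag{7}$$
Strict contraction at one noise level thus implies an LSI at every higher level. The hypothesis $\eta<1$ is also known as approximate conservation of entropy under stochastic localization (Chen & Eldan, 2022).

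If $p$ has a log-concave density, it is a 1-Lipschitz image of $p_v$ (Klartag & Putterman, 2021), so $C_{\rm LS}(p)\le C_{\rm LS}(p_v)$. Taking $v=2u$ in (7) gives $\eta\ge1-4u/C_{\rm LS}(p)$. Up to the factor 4, this recovers the conditional converse of Klartag and Ordentlich without their conjecture.

### 3.3 Necessity of the Log-Sobolev Assumption

Theorem 3.2 concerns bounds that are linear in the loss. The next result also excludes Hölder or logarithmic bounds when the LSI fails.

**Theorem 3.3 (Small loss with fixed error).** *Let $p\in\mathcal P_2$, $0<u<v$ and $0<\varepsilon\le u/(8v)$.*

*(a) If $C_{\rm LS}(p_v)>\dfrac{4uv}{(v-u)\varepsilon}$, there is $q\in\mathcal P_2$ with $\mathcal L(q;0,u)<\varepsilon$ and $\mathrm{KL}(q_u\|p_u)>\frac14$. For every $\delta\in[0,u)$, it satisfies*
$$\mathrm{KL}(q_\delta\|p_\delta)>\frac14,\qquad W_2^2(q_\delta,p_\delta)>\frac{u-\delta}2 .$$

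*(b) If $C_{\rm P}(p_v)>\dfrac{2uv}{(v-u)\varepsilon}$, there is $q\in\mathcal P_2$ with $\mathcal L(q;0,u)<\varepsilon$ and $\mathrm{TV}(q_\delta,p_\delta)>\frac14$ for every $\delta\in[0,u]$.*

The proof is in Appendix A.3. Yu et al. (2025, Proposition 3.8) use the Fisher divergence at the single level $\delta$, together with their Assumption 3.6 that $p_\delta$ satisfies an LSI. For that step we obtain an exact characterization.

**Corollary 3.4.** *For every $p\in\mathcal P_2$ and Lebesgue-almost every $\delta>0$, the following are equivalent.*

1. *$C_{\rm LS}(p_\delta)<\infty$.*
2. *There is $\Delta<\infty$ such that $W_2^2(q_\delta,p_\delta)\le\Delta\,\mathrm{FI}(q_\delta\|p_\delta)$ for all $q\in\mathcal P_2$.*
3. *For every sequence $q^n\in\mathcal P_2$, $\mathrm{FI}(q^n_\delta\|p_\delta)\to0$ implies $W_2(q^n_\delta,p_\delta)\to0$.*

*The same statement holds if $\mathcal P_2$ is replaced by the output laws of Lipschitz generators at any fixed input level.*

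**Lipschitz generators.** The last sentence follows from an approximation result.

**Lemma 3.5.** *Let $q\in\mathcal P_2$ and $t>0$. There are Lipschitz maps $G_n$ such that $q^n=(G_n)_\sharp p_t$ satisfies, for every $r>0$,*
$$\mathrm{TV}(q^n_r,q_r)\to0,\qquad \mathrm{KL}(q^n_r\|p_r)\to\mathrm{KL}(q_r\|p_r).$$

By (3), restricting to Lipschitz generators leaves $\Lambda(\delta,u)$ unchanged when $\delta>0$. For each fixed $\delta>0$, Theorem 3.3 also holds for such generators, with $\mathcal L(q;\delta,u)$ in place of $\mathcal L(q;0,u)$. The lemma gives no bound on their Lipschitz constants. Appendix A.4 proves the lemma and the corollary.

### 3.4 Insights on the Limits of Multi-Step Methods

Fix levels $u_0>\dots>u_{K-1}>u_K=\delta\ge0$. The CoSIM sampler draws $x_0\sim p_{u_0}$ and iterates
$$x_{k+1}=G_k(x_k)+\sqrt{u_{k+1}}\,\epsilon_k$$
with independent standard Gaussians $\epsilon_k$. Write $q^k=(G_k)_\sharp p_{u_k}$ and $\mathcal L_k=\mathcal L(q^k;\delta,u_k)$.

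**Proposition 3.6 (Multistep error).** *Let $u=u_{K-1}$.*

*(a) For all generators and all $w\in[\delta,u)$ with $w>0$ and $C_{\rm P}(p_w)<\infty$,*
$$\mathrm{TV}(\mathrm{Law}(x_K),p_\delta)\le\Big(2+\frac{C_{\rm P}(p_w)}{u-w}\Big)^{1/2}\sum_{k=0}^{K-1}\sqrt{\mathcal L_k}.$$

*(b) For every $q\in\mathcal P_2$, there are Borel generators with $\mathcal L_0=\dots=\mathcal L_{K-2}=0$, $\mathcal L_{K-1}=\mathcal L(q;\delta,u)$ and $\mathrm{Law}(x_K)=q_\delta$.*

Part (a) needs neither an LSI nor Lipschitz generators. Part (b) transfers the lower bounds of Theorems 3.2 and 3.3 to the sampler at its last level, whatever the number of steps. In particular, Theorem 3.3(b) shows that a Poincaré inequality at every level above $u$ is necessary for a guarantee such as (a). The proof is in Appendix A.5.

Additional steps therefore involve a trade-off. A generator at a lower level may be easier to fit, but its loss certifies less, since $\Lambda(\delta,u)$ is nonincreasing in $u$. The cause is the restriction $s<t$ in training. If every $\mathcal L_k$ is replaced by $\mathcal L(q^k;\delta,u_0)$, the proof of (a) applies with $u=u_0$.

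## 4 Examples

### 4.1 Targets That Attain the Bounds

**Proposition 4.1 (Sharpness).**

*(a) For $p=\mathcal N(0,\tau I)$ and $w=\delta>0$, the upper bound in (6) is an equality.*

*(b) Fix $0<u<v$, and define $\tau$ by $1/\tau=2/u-1/v$. On $\mathbb R$, let $p$ put mass $e^{-M^2/(2\tau)}$ at $M$ and the remaining mass at $0$. As $M\to\infty$,*
$$\Lambda(0,u)\to\frac{2v-u}{v-u},\qquad \Big(\frac1u-\frac1v\Big)\big(C_{\rm LS}(p_v)-v\big)\to\frac{2v-u}{v-u}.$$

A rare, distant mode is thus asymptotically extremal for every pair of levels. The example also shows that the passage from $u$ to $v$ is needed. Since $C_{\rm LS}(p_u)\ge C_{\rm LS}(p_v)-v$, the ratio $C_{\rm LS}(p_u)/(u\Lambda(0,u))$ has limit inferior at least $v/(v-u)$, which can be arbitrarily large. The proof is in Appendix A.6.

### 4.2 Data in the Cube

**Proposition 4.2.** *Let $u>0$ and $0\le\delta\le u/2$. For a universal constant $C$,*
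$$0.44\,e^{d/(2u)}\ \le\ \sup_{\operatorname{supp}p\subset[-1,1]^d}\Lambda(\delta,u)\ \le\ C\,(2+d/u)^{5/2}\,e^{d/(2u)}.$$
*The lower bound holds for $p$ uniform on $\pm(1,\dots,1)$. For this target, the constant generator $G\equiv(1,\dots,1)$ satisfies*
$$\mathcal L(q;0,u)\le\frac\pi2e^{-d/(2u)},\qquad W_2(q_\delta,p_\delta)\ge\sqrt d .$$

The best exponent for a KL guarantee depends on the generator's level and not on the early stopping level. For a one-step generator with $u\ge d$, the constant is universal. For the variance exploding scheme, Yu et al. take later steps at $u=16L_f^2$, where $L_f$ is the Lipschitz constant of the network. At that level, a last generator with loss at most $\frac\pi2e^{-d/(32L_f^2)}$ can discard half of the data. The proof is in Appendix A.7.

## 5 Conclusion

For every target with a finite second moment, the KL guarantee available from the exact CoSIM loss is governed by log-Sobolev constants near the generator's noise level. Total variation guarantees are governed by Poincaré constants. For almost every early stopping level, the assumption of Yu et al. is necessary for a Fisher-to-Wasserstein bound that is uniform over generators.

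**Limitations.** These results describe what a small loss certifies. They do not show that gradient training reaches the generators constructed here. A fixed architecture or Lipschitz budget may allow better constants, although Proposition 4.2 uses only a constant map. Sharpness of the lower bound in (6) is proved for $\delta=0$. We do not know whether the exceptional null set in Corollary 3.4 can be removed.

## A Theoretical Results

### A.1 Proof of Theorem 3.1

Write $F=f^2$, and set
$$\Gamma=4|\nabla f|^2,\qquad g=P_vF,\qquad J=P_v\Gamma .$$
The function $g$ is positive and bounded, with $\int g\,dp=1$. Thus $q=gp\in\mathcal P_2$ and $\mathrm{KL}(q\|p)<\infty$. Moreover, $\int J\,dp=\mathcal I$.

**Proof of (5).** Let $\rho^x=F\gamma_{x,v}/g(x)$. The Gaussian LSI gives
$$g(x)\,\mathrm{KL}(\rho^x\|\gamma_{x,v})=P_v(F\log F)(x)-g(x)\log g(x)\le\frac v2J(x).$$
Integrating against $p$, we obtain
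$$\int\mathrm{KL}(\rho^x\|\gamma_{x,v})\,q(dx)=\mathrm{KL}(\rho\|p_v)-\mathrm{KL}(q\|p)\le\frac v2\mathcal I .$$
This is the first bound. The second follows from convexity of KL, because $\rho=\int\rho^x\,q(dx)$ and $q_v=\int\gamma_{x,v}\,q(dx)$.

**Proof of (4).** Let $h=P_{v-u}F$. This function is smooth, positive and bounded, and $P_uh=g$. The function $h(y)e^{|y|^2/(2(v-u))}$ is the Laplace transform of a positive measure, so it is log-convex. Hence, for all $y,z$,
$$\log h(z)\ge\log h(y)+\langle\nabla\log h(y),z-y\rangle-\frac{|z-y|^2}{2(v-u)}.\tag{8}$$
In particular, $|\log h|$ grows at most quadratically, so the integrals of $\log h$ below are finite. Cauchy–Schwarz gives
$$|\nabla h|^2=|P_{v-u}(2f\nabla f)|^2\le h\,P_{v-u}\Gamma .$$

Fix $x$, and consider the probability measure $m=h\gamma_{x,u}/g(x)$. Put
$$\kappa=\mathrm{KL}(m\|\gamma_{x,u}),\qquad j=\mathbb E_m|\nabla\log h|^2,\qquad W=W_2(m,\gamma_{x,u}).$$
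Then $\kappa=\mathbb E_m\log h-\log g(x)$ and $j\le J(x)/g(x)$. Applying (1) to $\gamma_{x,u}$ gives $W^2\le2u\kappa\le u^2j$.

Integrate (8) along an optimal coupling of $y\sim m$ and $z\sim\gamma_{x,u}$. By Cauchy–Schwarz,
$$\begin{aligned}
\log g(x)-P_u\log h(x)&\le-\kappa+\sqrt j\,W+\frac{W^2}{2(v-u)}\\
&\le\Big(\sqrt j\,W-\frac{W^2}{2u}\Big)+\frac{u^2j}{2(v-u)}\\
&\le\frac{uj}2+\frac{u^2j}{2(v-u)}\ \le\ \frac{uv}{2(v-u)}\,\frac{J(x)}{g(x)} .
\end{aligned}\tag{9}$$

Since $\int h\,dp_u=1$, the variational formula for KL gives
$$\mathrm{KL}(q_u\|p_u)\ge\int\log h\,dq_u=\int g\,P_u\log h\,dp .$$
Combining this with (3) and (9),
$$\mathcal L(q;0,u)\le\int g\,(\log g-P_u\log h)\,dp\le\frac{uv}{2(v-u)}\,\mathcal I .\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

For the lower bound, assume $\Lambda=\Lambda(\delta,u)<\infty$. Let $\rho$ be regular with respect to $p_v$, and take $q$ from Theorem 3.1. Since $\Lambda\ge1$, (3) gives
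$$\mathrm{KL}(q\|p)=\mathcal L(q;0,\delta)+\mathrm{KL}(q_\delta\|p_\delta)\le\Lambda\,\mathcal L(q;0,u).$$
By (4) and (5),
$$\mathrm{KL}(\rho\|p_v)\le\frac12\Big(v+\frac{\Lambda uv}{v-u}\Big)\mathrm{FI}(\rho\|p_v).$$
As $\rho$ was arbitrary, $C_{\rm LS}(p_v)\le v+\Lambda uv/(v-u)$.

For the upper bound, assume $C=C_{\rm LS}(p_w)<\infty$. Fix $q\in\mathcal P_2$, and let $H(r)=\mathrm{KL}(q_r\|p_r)$. By (2) and (3), $H$ is absolutely continuous on $[w,u]$. Subadditivity gives $C_{\rm LS}(p_r)\le C+r-w$, so
$$H'(r)\le-\frac{H(r)}{C+r-w}\qquad\text{for almost every }r\in[w,u].$$
Thus $(C+u-w)H(u)\le CH(w)$, which implies $(u-w)H(u)\le C\mathcal L(q;\delta,u)$. Substituting into (3) completes the proof. $\blacksquare$

### A.3 Proof of Theorem 3.3

We first produce test distributions with an error of fixed size. The argument uses the standard median and tightening techniques.

**Lemma A.1.** *Let $\nu=p_v$ and $\iota>0$.*

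*(i) If $C_{\rm P}(\nu)>4/\iota$, some regular $\rho$ with $\mathrm{FI}(\rho\|\nu)\le\iota$ is concentrated on a set of $\nu$-measure at most $\frac12$.*

*(ii) If $C_{\rm LS}(\nu)>8/\iota$, some regular $\rho$ has $\mathrm{FI}(\rho\|\nu)\le\iota$ and $\mathrm{KL}(\rho\|\nu)>\frac12$.*

*Proof.* Suppose that the conclusion of (i) fails. Then $\mathbb E_\nu\psi^2\le(4/\iota)\mathbb E_\nu|\nabla\psi|^2$ for every bounded Lipschitz $\psi$ with $\nu(\psi\ne0)\le\frac12$. Apply this to the positive and negative parts of $f-\mathrm{med}(f)$ and add the two inequalities. The result is $C_{\rm P}(\nu)\le4/\iota$.

For (ii), suppose that every regular $\rho$ with $\mathrm{FI}(\rho\|\nu)\le\iota$ has $\mathrm{KL}(\rho\|\nu)\le\frac12$. A distribution as in (i) has KL divergence at least $\log2>\frac12$. Therefore $C_{\rm P}(\nu)\le4/\iota$.

Now let $\rho=F\nu$ be regular with Fisher divergence $\mathcal I>\iota$, and set $\theta=\iota/\mathcal I$. The density $F_\theta=\theta F+1-\theta$ is regular. Its Fisher divergence is at most $\iota$, because $|\nabla\sqrt{F_\theta}|^2\le\theta|\nabla\sqrt F|^2$. Since $x\log x$ is superadditive on $[0,\infty)$,
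$$\frac12\ge\int F_\theta\log F_\theta\,d\nu\ge\theta\,\mathrm{KL}(\rho\|\nu)+\theta\log\theta+(1-\theta)\log(1-\theta)\ge\theta\,\mathrm{KL}(\rho\|\nu)-1 .$$
Hence $\mathrm{KL}(\rho\|\nu)\le3\mathcal I/(2\iota)$. Together with the case $\mathcal I\le\iota$, this gives
$$\mathrm{Ent}_\nu(f^2)\le\frac6\iota\,\mathbb E_\nu|\nabla f|^2+\frac12\,\mathbb E_\nu f^2$$
for all bounded Lipschitz $f$. Rothaus' lemma now yields
$$\mathrm{Ent}_\nu(f^2)\le\frac6\iota\,\mathbb E_\nu|\nabla f|^2+\frac52\,\mathrm{Var}_\nu(f)\le\frac{16}\iota\,\mathbb E_\nu|\nabla f|^2 .$$
Thus $C_{\rm LS}(\nu)\le8/\iota$, a contradiction. $\square$

The hypotheses of the theorem are strict. In each case, we can therefore apply the lemma with some
$$\iota<\frac{2(v-u)\varepsilon}{uv}.$$
Let $\rho$ be the resulting distribution, and take $q$ from Theorem 3.1. By (4), $\mathcal L(q;0,u)<\varepsilon$.

In case (a), (3) and (5) give
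$$\mathrm{KL}(q_u\|p_u)>\frac12-\frac{(v-u)\varepsilon}u-\varepsilon=\frac12-\frac{v\varepsilon}u>\frac14 .$$
The remaining claims follow from data processing and (2).

In case (b), $\mathrm{TV}(\rho,p_v)\ge\frac12$ and $v\iota<\frac14$. Pinsker's inequality and (5) give $\mathrm{TV}(\rho,q_v)\le\sqrt{v\iota}/2<\frac14$. Hence $\mathrm{TV}(q_\delta,p_\delta)\ge\mathrm{TV}(q_v,p_v)>\frac14$. $\blacksquare$

### A.4 Proofs of Lemma 3.5 and Corollary 3.4

**Lemma 3.5.** Choose $G$ with $G_\sharp p_t=q$, and approximate it in $L^2(p_t)$ by smooth, compactly supported maps $G_n$. Then $q^n\to q$ in $W_2$. For $r>0$, the densities $q^n_r$ converge pointwise to $q_r$, and hence in total variation.

The second moments are uniformly bounded, so Jensen's inequality gives
$$-C(1+|y|^2)\le\log q^n_r(y)\le C$$
with $C$ independent of $n$. The same bounds hold for $\log p_r$. Thus $|q^n_r\log(q^n_r/p_r)|\le2C(1+|y|^2)q^n_r$. These majorants converge pointwise, and their integrals converge to the integral of their limit. The generalized dominated convergence theorem proves convergence of the KL divergences. $\blacksquare$

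**Corollary 3.4.** Statement 1 implies 2 by (1), and 2 implies 3. Let
$$v_*=\inf\{v>0:C_{\rm LS}(p_v)<\infty\}\in[0,\infty].$$
By subadditivity, statement 1 holds for all $\delta>v_*$. It remains to show that statement 3 fails for almost every $\delta<v_*$.

Fix a rational $u\in(0,v_*)$ and a level $v\in(u,v_*)$. For all large $n$, Theorem 3.3(a) and Lemma 3.5 provide output laws $q^n$ of Lipschitz generators with
$$\mathcal L(q^n;1/n,u)<2^{-n},\qquad\mathrm{KL}(q^n_u\|p_u)>\tfrac14 .$$
The function $\delta\mapsto\sum_n\mathbf 1_{\{\delta>1/n\}}\mathrm{FI}(q^n_\delta\|p_\delta)$ is integrable on $(0,u)$. Therefore $\mathrm{FI}(q^n_\delta\|p_\delta)\to0$ for almost every $\delta\in(0,u)$. On the other hand, (2) gives $W_2^2(q^n_\delta,p_\delta)>(u-\delta)/2$. Taking the union of the null sets over rational $u$ completes the proof. $\blacksquare$

### A.5 Proof of Proposition 3.6

We first prove that every $q\in\mathcal P_2$ satisfies
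$$\mathrm{TV}(q_\delta,p_\delta)^2\le\Big(2+\frac{C_{\rm P}(p_w)}{u-w}\Big)\mathcal L,\qquad\mathcal L=\mathcal L(q;\delta,u).\tag{10}$$
We may assume $\mathcal L<\infty$. For $r\in[w,u]$, data processing and Cauchy–Schwarz give
$$\mathrm{TV}(q_u,p_u)^2\le1-\Big(\int\sqrt{q_rp_r}\Big)^2=\mathrm{Var}_{p_r}\sqrt{q_r/p_r}\le\frac{C_{\rm P}(p_w)+u-w}4\,\mathrm{FI}(q_r\|p_r).$$
Averaging over $r$ yields
$$\mathrm{TV}(q_u,p_u)^2\le\frac12\Big(1+\frac{C_{\rm P}(p_w)}{u-w}\Big)\mathcal L .$$

Let $B$ be the posterior kernel of the target from level $u$ to level $\delta$, so that $p_uB=p_\delta$. By the chain rule and (3), the KL divergence from the corresponding posterior under $q$ to $B$ has $q_u$-average $\mathcal L$. Convexity gives $\mathrm{KL}(q_\delta\|q_uB)\le\mathcal L$. Therefore
$$\mathrm{TV}(q_\delta,p_\delta)\le\sqrt{\mathcal L/2}+\mathrm{TV}(q_u,p_u).$$
Squaring and using $(a+b)^2\le2a^2+2b^2$ proves (10).

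Now set $e_k=\mathrm{TV}(\mathrm{Law}(x_k),p_{u_k})$. Then $e_0=0$, and data processing gives
$$e_{k+1}\le e_k+\mathrm{TV}(q^k_{u_{k+1}},p_{u_{k+1}})\le e_k+\mathrm{TV}(q^k_\delta,p_\delta).$$
Since $\mathcal L(q^k;\delta,u)\le\mathcal L_k$, part (a) follows from (10).

For (b), choose $(G_k)_\sharp p_{u_k}=p$ for $k\le K-2$ and $(G_{K-1})_\sharp p_u=q$. Then $x_{K-1}\sim p_u$ and $x_K\sim q_\delta$. $\blacksquare$

### A.6 Proof of Proposition 4.1

For (a), take $q=\mathcal N(m,\tau I)$ with $m\ne0$. Then $\mathrm{KL}(q_r\|p_r)=|m|^2/(2(\tau+r))$. By (3), $\Lambda(\delta,u)\ge(\tau+u)/(u-\delta)$, which equals the upper bound.

For (b), note that $\tau<u$ and
$$\frac u{u-\tau}=\frac{2v}{v-\tau}=\frac{2v-u}{v-u}.\tag{11}$$
Put $a=e^{-M^2/(2\tau)}$. We bound $\Lambda(0,u)$ from above and $C_{\rm LS}(p_v)$ from below.

**Upper bound on $\Lambda(0,u)$.** If $q\not\ll p$, its loss is infinite by (2) and (3). So let $q$ put mass $b\in[0,1]$ at $M$ and the rest at $0$. Write
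$$m_z=(1-z)\gamma_{0,u}+z\gamma_{M,u},\qquad\Omega(z)=\int\frac{\gamma_{0,u}\gamma_{M,u}}{m_z}\ge0 .$$
As functions of $b$, both $\mathrm{KL}(q\|p)$ and $\mathrm{KL}(q_u\|p_u)$ vanish at $a$, together with their first derivatives. Their second derivatives on $(0,1)$ are
$$\frac1{b(1-b)}\qquad\text{and}\qquad\int\frac{(\gamma_{M,u}-\gamma_{0,u})^2}{m_b}=\frac{1-\Omega(b)}{b(1-b)} .$$
Taylor's formula, extended to $b\in\{0,1\}$ by continuity, gives
$$\mathrm{KL}(q\|p)=\int_a^b\frac{b-z}{1-z}\,\frac{dz}z,\qquad\mathcal L(q;0,u)=\int_a^b\Omega(z)\,\frac{b-z}{1-z}\,\frac{dz}z .$$

Fix $u'\in(\tau,u)$, and let $b_0=e^{-M^2/(2u')}>a$. Under $\gamma_{M,u}$, the variable $\ell=\log(\gamma_{M,u}/\gamma_{0,u})$ has law $\mathcal N(M^2/(2u),M^2/u)$. Hence, uniformly over $z\le b_0$,
$$\Omega(z)\ge\mathbb E\,\frac1{1+b_0e^\ell}=1-o(1).$$
If $b\le b_0$, this gives $\mathcal L(q;0,u)\ge(1-o(1))\mathrm{KL}(q\|p)$.

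If $b>b_0$, we use that $(b-z)/(1-z)$ is nonincreasing in $z$. The interval $[a,b_0]$ then carries at least the fraction
$$\frac{\log(b_0/a)}{\log(b/a)}\ge\frac{\log(b_0/a)}{\log(1/a)}=1-\frac\tau{u'}$$
of the integral for $\mathrm{KL}(q\|p)$. In both cases, the loss is at least $(1-o(1))(1-\tau/u')\mathrm{KL}(q\|p)$, uniformly in $b$. Letting $M\to\infty$ and then $u'\uparrow u$ gives
$$\limsup_{M\to\infty}\Lambda(0,u)\le\frac u{u-\tau}.$$

**Lower bound on $C_{\rm LS}(p_v)$.** Let $c>c_*=(v+\tau)/(2\tau)$, and take $\rho=\gamma_{cM,v}$. The ratio of the two components of $p_v$ satisfies
$$R(y)=\frac{(1-a)\gamma_{0,v}(y)}{a\gamma_{M,v}(y)}\le\exp\Big(-\frac Mv(y-c_*M)\Big).$$
Under $\rho$, we have $R\to0$ in probability and $\mathbb E\log(1+R)=O(M)$. Consequently,
$$\mathrm{KL}(\rho\|p_v)=\frac{M^2}{2\tau}+\frac{(c-1)^2M^2}{2v}+O(M),$$
$$\mathrm{FI}(\rho\|p_v)=\frac{M^2}{v^2}\,\mathbb E_\rho\Big(c-\frac1{1+R}\Big)^2=\frac{M^2}{v^2}\big((c-1)^2+o(1)\big).$$
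Since $C_{\rm LS}\ge2\,\mathrm{KL}/\mathrm{FI}$, letting $M\to\infty$ and then $c\downarrow c_*$ gives
$$\liminf_{M\to\infty}C_{\rm LS}(p_v)\ge v+\frac{4\tau v^2}{(v-\tau)^2}.$$
Because $1/u-1/v=(v-\tau)/(2\tau v)$, the left side of (6) has limit inferior at least $2v/(v-\tau)$. Theorem 3.2 and (11) now give both limits. $\blacksquare$

### A.7 Proof of Proposition 4.2

Let $\varphi$ be the standard normal density and $Q$ its upper tail.

**Lower bound.** Take the stated target and generator, and put $R=\sqrt{d/r}$. Project onto the diagonal and rescale by $\sqrt r$. Using $\varphi(y-R)\le\varphi(R)e^{Ry}$, we obtain
$$\mathrm{FI}(q_r\|p_r)=\frac{R^2}r\int\varphi(y-R)\frac{e^{-2Ry}}{\cosh^2(Ry)}\,dy\le\frac{R\varphi(R)}r\int\frac{e^{-z}}{\cosh^2z}\,dz=\frac{\pi R\varphi(R)}r .$$
Since $dr/r=-2\,dR/R$,
$$\mathcal L(q;0,u)\le\pi Q\big(\sqrt{d/u}\big)\le\frac\pi2e^{-d/(2u)} .$$
As in Appendix A.2, $\log2=\mathrm{KL}(q\|p)\le\Lambda(\delta,u)\mathcal L(q;0,u)$. The lower bound follows from $2\log2/\pi>0.44$. The means of $q_\delta$ and $p_\delta$ are at distance $\sqrt d$, which proves the Wasserstein claim.

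**Upper bound.** The KL contraction coefficient of a Markov kernel is at most the supremum of the total variation distances between its rows (see Polyanskiy & Wu, 2016). For Gaussian noise of variance $r$ on the cube, this supremum is $1-2Q(\sqrt{d/r})$. Any $q$ that is not supported in the cube has $\mathcal L(q;0,r)=\infty$. Hence
$$\Lambda(0,r)\le\frac1{2Q(\sqrt{d/r})}.$$

Set $N=2+d/u$, $r=u(1-1/N)$ and $w=u(1-1/(2N))\ge\delta$. Then $d/r\le d/u+1$. Since $Q(z)\ge\varphi(z)/(2z)$ for $z\ge1$,
$$\Lambda(0,r)\le\sqrt{2\pi eN}\,e^{d/(2u)} .$$
The lower bound in (6), applied to the levels $r<w$, gives $C_{\rm LS}(p_w)\le u\big(1+2N\Lambda(0,r)\big)$. The upper bound in (6) then gives
$$\Lambda(\delta,u)\le1+2N\big(1+2N\Lambda(0,r)\big)\le CN^{5/2}e^{d/(2u)} .\qquad\blacksquare$$
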